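# Locating the Differences between Two Gaussian Graphical Models of Arbitrary Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneity test decides whether two Gaussian graphical models on $p$ nodes differ. We study how many observations are needed to find where they differ, when each precision matrix may be dense and arbitrarily ill-conditioned. Suppose that the difference has at most $s$ edges, bounded degree, and normalized nonzero entries bounded away from zero. If the two matrices are within a fixed factor $\varphi$ of each other in the positive semidefinite order, an exhaustive procedure recovers all changed edges from order $(\sqrt s+\log p)\log p$ observations. It uses a small random rotation that turns two samples of size $n$ into an approximate regression with order $n^2$ responses. Without a bound on $\varphi$, order $s\log p$ observations suffice. Conversely, for $s\le p$, $\varphi\ge3$ and a small enough constant edge strength, order $\min(s,\sqrt{\varphi s})$ observations are necessary. When the changes lie in a known graph with $s$ edges and bounded degree, this lower bound is attained up to a constant for testing one edge.

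## 1 Introduction

Gene regulation networks are often modelled as Gaussian graphical models and compared across two conditions. Once a difference is detected, one wants to know which regulations have changed. This is difficult because samples are small, unobserved genes make the networks dense, and strong correlations make the covariance matrices nearly singular.

We observe two independent samples, of sizes $n_1$ and $n_2$, from $\mathcal N(0,\Sigma^{(1)})$ and $\mathcal N(0,\Sigma^{(2)})$ on $\mathbb R^p$, with $p\ge3$. Write
$$\Omega^{(i)}=[\Sigma^{(i)}]^{-1},\qquad \Delta=\Omega^{(2)}-\Omega^{(1)},\qquad \bar\Omega=\Omega^{(1)}+\Omega^{(2)}.$$
An *edge* is an unordered pair $e=\{a,b\}$, with loops $a=b$ allowed. A *graph* is a set of edges, and its *degree* is the largest number of its edges containing a given node. Our target is the differential graph $S^*=\{\{a,b\}:\Delta_{ab}\ne0\}$. The *strength* of an edge is
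$$\kappa_e=|\Delta_{ab}|\big/\sqrt{\bar\Omega_{aa}\bar\Omega_{bb}}.$$

For integers $s,d\ge1$ and numbers $\varphi\ge1$ and $\kappa\in(0,1]$, consider the following assumptions.

**A.1.** $S^*$ has at most $s$ edges and degree at most $d$.

**A.2.** $\varphi^{-1}\Omega^{(1)}\preceq\Omega^{(2)}\preceq\varphi\,\Omega^{(1)}$.

**A.3.** $\kappa_e\ge\kappa$ for every $e\in S^*$.

These assumptions do not depend on the units of the variables. They restrict neither the sparsity nor the condition number of $\Omega^{(1)}$. For example, let $\Omega^{(1)}$ be the Laplacian of a bounded-degree graph plus any positive definite matrix with diagonal at most one. Obtain $\Omega^{(2)}$ by doubling the weights of some edges of that graph. Then $\varphi=2$, and $d$ and $\kappa$ are constants.

### 1.1 Connection with the global homogeneity test

Charbonnier, Verzelen and Villers [4] test $\Omega^{(1)}=\Omega^{(2)}$ by comparing the two regressions of each node on all the others. The detection rate of their exhaustive regression test does not involve the condition numbers of the designs. It involves only a relative quantity, equivalent to the constant $\varphi$ of A.2 for the design covariances.

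They name the identification of the changed entries as a more ambitious goal. They also explain that their nodewise tests cannot be interpreted one at a time, because each null hypothesis requires equal design covariances. The two regressions of node $a$ have the same coefficients and noise variance exactly when row $a$ of $\Delta$ vanishes. Recovering $S^*$ therefore answers all the nodewise questions, although the designs differ.

### 1.2 Related work

Direct estimators of a sparse $\Delta$ were developed in [21, 19, 8], and by density ratio methods in [12]. Their support guarantees require incoherence or irrepresentability. For instance, order $d^4\log p$ observations suffice in [8] under irrepresentability and bounds on several absolute row sums, including those of the covariances. Cai and Zhang [3] obtain the Frobenius rate $\sqrt{s\log p/n}$ when the spectra and the Frobenius norm of $\Delta$ are bounded and $s\log p\lesssim n$. A minimax estimation rate under eigenvalue bounds appears in [20]. The entrywise tests of [18] and [11] use sparsity of the individual networks and of an inverse Hessian, respectively.

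For a single sparse network, Misra, Vuffray and Lokhov [14] showed that recovery requires no condition number bound; see also [9]. Their argument uses the sparsity of the network itself. We know of no published counterpart for the difference of two dense networks.

Several of our ideas have antecedents. Reading a score from injected noise, or by integration by parts, is the principle of score matching [17, 7]. Conditioning on an estimate of the nuisance parameter is related to approximate co-sufficient sampling [2]. Square-root sketch sizes for two-sided measurements of sparse matrices appear in [5], for noiseless sketches chosen by the user. Our lower bound combines a weak random row, as in [16], with a planted direction of small variance, as in [10].

### 1.3 Our contribution

Take $n_1=n_2$, $s\le p$ and $\varphi\ge3$, and fix $d\ge1$ and $\kappa\le1/24$. We prove the following bounds on the sample size, up to constants.

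| Task | Necessary | Sufficient |
|---|---|---|
| Recover $S^*$ under A.1–A.3, with $\varphi$ fixed | $\sqrt s$ | $(\sqrt s+\log p)\log p$ |
| Recover $S^*$ under A.1 and A.3 only | $s$ | $s\log p$ |
| Test one edge at strength $\kappa$ under A.2, when $S^*$ lies in a known graph with $s$ edges and degree $d$ | $s\wedge\sqrt{\varphi s}$ | $s\wedge\sqrt{\varphi s}$ |

The first row contains our main result, Theorem 3.2. Up to logarithmic factors, $n$ observations locate $n^2$ changes, whatever the condition numbers of the two networks. The other rows show that their *relative* conditioning does matter: it moves the sample size from $\sqrt s$ to $s$.

Section 2 describes the procedure and Section 3 states its guarantees. Section 4 treats edgewise tests and optimality. Limitations are discussed in Section 5, and proofs are in Section 6.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\sigma_j$ for the $j$th largest singular value. The orthogonal projections onto a subspace $\mathcal L$ and onto its complement are $\Pi_{\mathcal L}$ and $\Pi^\perp_{\mathcal L}$. If $\mathcal L\subset\mathcal L'$, then $\mathcal L'\ominus\mathcal L=\mathcal L'\cap\mathcal L^\perp$.

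The space of symmetric matrices supported on a graph $S$ is $\mathcal V(S)$. Subscripts of data matrices select columns. The letters $C$ and $c$ denote positive numerical constants that may vary.

## 2 Description of the testing strategy

We test each hypothesis $S^*\subset S$ against alternatives with additional edges, and select the smallest graph that is not rejected.

### 2.1 Rotating the samples (Step 1)

Let $n=\lfloor(n_1\wedge n_2)/2\rfloor$. Stack $2n$ observations from the first sample above $n$ from the second, to form a $3n\times p$ matrix $\mathbf Z$. Draw an independent standard Gaussian $2n\times n$ matrix $\xi$. For a large numerical constant $C_0\ge1$, set
$$\tau=\frac{C_0d^3\log p}{\kappa^2n^2},\qquad \Theta=\sqrt\tau\,\xi,\qquad K=\begin{pmatrix}0&\Theta\\-\Theta^\top&0\end{pmatrix},\qquad \mathbf W=\begin{pmatrix}\mathbf X\\ \mathbf Y\end{pmatrix}=e^{K}\mathbf Z,$$
where $\mathbf X$ has $2n$ rows. For a $2n\times n$ matrix $T$ and a symmetric $p\times p$ matrix $D$, define
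$$\Phi_T(D)=\mathbf XD\mathbf Y^\top+\mathbf XD\mathbf X^\top T-T\,\mathbf YD\mathbf Y^\top. \tag{1}$$
This map is linear in $D$.

Given $\mathbf W$, the law of $\xi$ depends on the parameters only through $\Delta$. Its mean is approximately a scalar multiple of $\Phi_0(\Delta)$. We therefore treat $\xi$ as a response with $2n^2$ coordinates, and $\Phi_0$ as its design.

### 2.2 Test statistics (Step 2)

Let $S$ and $M$ be disjoint graphs of degree at most $d$, with $k=|M|\ge1$. The *coarse statistic* is
$$F_0=\|\Pi_{\mathcal Q_0}\xi\|,\qquad \mathcal Q_0=\Phi_0\mathcal V(S\cup M)\ominus\Phi_0\mathcal V(S).$$
We can only bound the error of the linear approximation by $\sqrt n$, which is too large to detect a few missing edges. For $k\le k_*:=n/(12d\log p)$, a second statistic removes the leading part of this error.

First extract a matching from $M$, by a fixed greedy rule. Choose an edge, and discard every edge of $M$ that meets its endpoints or their neighbours in $S\cup M$. Each choice discards at most $4d^2$ edges. Repeating gives edges $\{a_j,b_j\}$, $1\le j\le k_0$, with
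$$k_0\ge k/(4d^2).$$
Put $A=\{a_j\}$ and $B=\{b_j\}$. The selected edges are the only edges of $S\cup M$ joining $A$ to $B$.

Let $\mathcal L$ be spanned by the following matrices, for all ordered pairs $(i,j)$ with $\{i,j\}\in S$:

- $x\mathbf Y_j^\top$ for all $x\in\mathbb R^{2n}$, if $i\in A$;
- $\mathbf X_iy^\top$ for all $y\in\mathbb R^n$, if $j\in B$;
- $\mathbf X_i\mathbf Y_j^\top$, otherwise.

Then
$$\mathcal L\supset\Phi_0\mathcal V(S),\qquad \dim\mathcal L\le2|S|+3ndk,\qquad \mathcal L\text{ depends only on }(\mathbf X_{A^c},\mathbf Y_{B^c}). \tag{2}$$
With $T=\Pi_{\mathcal L}\Theta$, the *fine statistic* is
$$F_1=\|\Pi_{\mathcal Q_1}\xi\|,\qquad \mathcal Q_1=\big[\mathcal L+\Phi_T\mathcal V(S\cup M)\big]\ominus\big[\mathcal L+\Phi_T\mathcal V(S)\big].$$
The leading approximation error is quadratic in $\Delta$. After conditioning on $T$ it becomes linear in $\Delta$, so the last two terms of (1) absorb it.

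### 2.3 Combining the statistics (Step 3)

Set $u_0=8\sqrt{k\log p}+\sqrt n$ and $u_1=9\sqrt{k\log p}$. We say that $M$ *rejects* $S$ if $F_0>u_0$, or if $k\le k_*$ and $F_1>u_1$.

The estimator $\widehat S$ is a graph with the fewest edges among the graphs of degree at most $d$ that no $M$ rejects. If there is no such graph, set $\widehat S=\emptyset$. The procedure uses $d$ and $\kappa$, but neither $s$ nor $\varphi$.

## 3 Type I error, power and exact recovery

For a sufficiently large numerical constant $C_1$, consider the condition
$$n_1\wedge n_2\ge\Lambda(\sqrt s+\Lambda),\qquad \Lambda=C_1\varphi\,d^5\kappa^{-3}\log p. \tag{3}$$

**Proposition 3.1 (Size and power).** *Assume A.1, A.2 and (3). There is an event $\mathcal E$ of probability at least $1-5e^{-n}$ such that the following holds for every pair $(S,M)$ of Step 2.*

1. *If $S^*\subset S$, then $\mathbb P(\mathcal E,\ M\text{ rejects }S)\le3p^{-8k}$.*
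2. *If $|S|\le s$, $M=S^*\setminus S$ and $\kappa_e\ge\kappa$ for all $e\in M$, then $\mathbb P(\mathcal E,\ M\text{ does not reject }S)\le4p^{-8k}$.*

**Theorem 3.2 (Exact recovery).** *Under A.1–A.3 and (3),*
$$\mathbb P(\widehat S=S^*)\ge1-p^{-2}.$$

**Remark 3.1.** The number of nodes touched by $S^*$ may be much larger than $n_1+n_2$. The sample covariance matrices are then singular even after restriction to these nodes.

## 4 Edgewise tests and minimax optimality

Suppose that all changes lie in a known graph $G$, such as a list of possible interactions. Proposition 3.1 with $S=G\setminus\{e\}$ and $M=\{e\}$ already gives an explicit test of each edge. The next result improves its dependence on $\varphi$ and $\kappa$, and removes $\log p$.

**Theorem 4.1 (Edgewise test).** *Let $G$ be a known graph with at most $s$ edges and degree at most $d$. Let $e\in G$ and $\alpha\in(0,1/4]$. In the model defined by $S^*\subset G$ and A.2, there is a level-$\alpha$ test of $\kappa_e=0$ with power at least $1-\alpha$ against $\kappa_e\ge\kappa$, provided that*
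$$n_1\wedge n_2\ge C\log(1/\alpha)\left[\frac{\sqrt{\varphi s}}{\kappa}+\frac{\varphi}{\kappa^2}+d\log(2d)\right].$$

Nothing is assumed here about the strengths of the other edges. Without A.2, an elementary argument gives bounds linear in $s$.

**Proposition 4.2 (Unrestricted $\varphi$).** *If $|S^*|\le s$, A.3 holds and $n_1\wedge n_2\ge Cs\kappa^{-2}\log p$, some estimator recovers $S^*$ with probability at least $1-p^{-2}$. The conclusion of Theorem 4.1 holds without A.2 if $n_1\wedge n_2\ge C\kappa^{-2}[s+\log(1/\alpha)]$.*

**Theorem 4.3 (Minimax lower bound).** *Let $s\le p$, $d\ge1$, $\varphi\ge3$ and $\kappa\le1/24$. There are a graph $G$ with $s$ edges and degree one, and an edge $e\in G$, with the following property. If*
$$n_1+n_2\le c\,\big(s\wedge\sqrt{\varphi s}\big),$$
*then for every test of $S^*=G\setminus\{e\}$ against $S^*=G$, the two worst-case error probabilities under A.1–A.3 sum to at least $2/3$. In particular, every estimator of $S^*$ has worst-case error probability at least $1/3$.*

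These results give the table of Section 1.3, at error probability $1/4$. For its second row, take $\varphi\ge s$ in Theorem 4.3. For its third row, use Theorem 4.1 when $\varphi\le s$, and Proposition 4.2 otherwise.

## 5 Discussion

**Remaining gaps.** For fixed $d$, $\kappa$ and $\varphi$, the recovery bounds match only up to logarithmic factors. We do not claim that the powers of $d$, $\kappa$ and $\varphi$ in (3) are optimal. The full transition $s\wedge\sqrt{\varphi s}$ is established only when a candidate graph is known.

**Computation.** Each test of Step 2 requires only polynomially many operations of linear algebra, but $\widehat S$ searches over exponentially many graphs. The statistic of Theorem 4.1 is defined as a limit. Theorems 3.2 and 4.1 thus concern sample size, and we make no claim about efficient algorithms.

**Gaussianity.** The common part of the two networks disappears because its contribution to the likelihood is invariant under rotations of the observations. This step is specific to Gaussian models.

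## 6 Proofs

Standard facts are collected in Section 6.7. We also use the following reduction. If $|S^*|\le s$ and A.2 holds, then $\Delta$ has rank at most $2s$. After a common linear change of variables,
$$\Sigma^{(1)}=I,\qquad \Sigma^{(2)}=\operatorname{diag}(\nu_l^2),\qquad \nu_l^2\in[\varphi^{-1},\varphi],\qquad \#\{l:\nu_l\ne1\}\le2s. \tag{4}$$
This change of variables leaves $\mathbf Z\Delta\mathbf Z^\top$ unchanged.

### 6.1 Proofs of Proposition 3.1 and Theorem 3.2

Put $\ell=\tau n^2$, $\bar s=s\vee n$ and $\varepsilon=\varphi\tau n\sqrt{\bar s}$. Condition (3) gives $n\ge\Lambda\sqrt{\bar s}/3$. With $\varepsilon_0=3C_0^{3/2}/C_1$, it follows that
$$\varepsilon\sqrt\ell\le\varepsilon_0\sqrt{\log p},\qquad \varepsilon\le\varepsilon_0,\qquad \varphi\tau\bar s\le\varepsilon^2/\ell. \tag{5}$$
We choose $C_0$ first, and then $C_1$ so large that $\varepsilon_0$ is as small as needed. The constants $C$ and $c$ do not depend on these choices.

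The proof rests on two lemmas. The first makes the regression interpretation precise.

**Lemma 6.1 (Conditional regression).** *Assume A.1, A.2 and (3). There are a number $\omega\in[1/2,2]$ and a $\mathbf W$-measurable event $\mathcal A$, of probability at least $1-3e^{-n}$, with the following property. For any $\mathbf W$-measurable subspace $\mathcal L$, put*
$$T=\Pi_{\mathcal L}\Theta,\qquad m=\mathbb E[\Pi_{\mathcal L}^\perp\xi\mid\mathbf W,T],\qquad \mu=\sqrt\tau\,\Pi^\perp_{\mathcal L}\Phi_T(\Delta).$$
*Then the following hold on $\mathcal A$.*

*(a) Outside an event of probability at most $e^{-n}$,*
$$\|m+\omega\mu\|\le C\varepsilon_0\big(\|\mu\|/\sqrt n+\sqrt{\log p}\big).$$

*(b) Let $\mathcal Q\subset\mathcal L^\perp$ be $(\mathbf W,T)$-measurable, of dimension at most $k$. Outside an event of probability at most $p^{-8k}$, we have $\|\Pi_{\mathcal Q}(\xi-m)\|\le8\sqrt{k\log p}$.*

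*(c) We have $\sqrt\tau\|\Phi_0(\Delta)\|\le n$ and $\|\mu\|\le\sqrt\tau\|\Pi_{\mathcal L}^\perp\Phi_0(\Delta)\|+\|\xi\|/\sqrt n$.*

The second lemma replaces the usual restricted eigenvalue condition. It does not use A.2.

**Lemma 6.2 (Separation).** *Let $S,M,A,B,k_0$ be as in Step 2, with no restriction on $k$. Suppose that $S^*\subset S\cup M$ and that $\kappa_e\ge\kappa$ for all $e\in M$. Form $\mathbf W$ from any matrix $\Theta$ independent of $\mathbf Z$, possibly zero. Let a matrix $T$ and a subspace $\mathcal L$ be functions of $(\Theta,\mathbf X_{A^c},\mathbf Y_{B^c})$. If*
$$\dim\mathcal L+|S\cup M|\le n^2/2,\qquad n(k_0\wedge n)\ge C_2\,dk_0\log(2n), \tag{6}$$
*where $C_2$ is a large numerical constant, then with probability at least $1-Ce^{-cn(k_0\wedge n)}$,*
$$\operatorname{dist}\big(\Phi_T(\Delta),\ \mathcal L+\Phi_T\mathcal V(S)\big)\ge c\kappa n\sqrt{k_0}.$$

*Proof of Proposition 3.1.* Let $\mathcal E$ be the intersection of $\mathcal A$, the event $\{\|\xi\|\le4n\}$, and the event on which Lemma 6.1(a) holds for the zero subspace. Its probability is at least $1-5e^{-n}$. We work on $\mathcal E$.

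In both parts of the proposition, $S^*\subset S\cup M$. With $\mathcal L$ and $T$ from Step 2, define
$$\rho_0=\sqrt\tau\operatorname{dist}\big(\Phi_0(\Delta),\Phi_0\mathcal V(S)\big)=\sqrt\tau\|\Pi_{\mathcal Q_0}\Phi_0(\Delta)\|,$$
$$\rho_1=\sqrt\tau\operatorname{dist}\big(\Phi_T(\Delta),\mathcal L+\Phi_T\mathcal V(S)\big)=\sqrt\tau\|\Pi_{\mathcal Q_1}\Phi_T(\Delta)\|.$$
Both $\mathcal Q_0$ and $\mathcal Q_1$ have dimension at most $k$.

Apply Lemma 6.1 to the zero subspace. By (c), the bound in (a) is at most $\sqrt n$. Hence, outside an event of probability $p^{-8k}$,
$$|F_0-\omega\rho_0|\le u_0. \tag{7}$$

Suppose also that $k\le k_*$ and $F_0\le u_0$. Then $\rho_0\le4u_0\le C\sqrt n$. Apply Lemma 6.1 to the subspace $\mathcal L$ of Step 2. By (2) and (c), $\|\mu\|\le C\sqrt n$, so the bound in (a) is at most $\sqrt{\log p}$. Since $e^{-n}\le p^{-8k}$, outside a further event of probability $2p^{-8k}$,
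$$|F_1-\omega\rho_1|\le u_1. \tag{8}$$

If $S^*\subset S$, then $\rho_0=\rho_1=0$. Inequalities (7) and (8) prove the first assertion.

For the second, suppose that $M$ does not reject $S$. Then (7) and (8) give
$$\rho_0\le C\sqrt{dk\log p}\quad\text{if }k>k_*,\qquad\qquad \rho_1\le36\sqrt{k\log p}\quad\text{if }k\le k_*. \tag{9}$$
Apply Lemma 6.2. In the first case take $T=0$ and $\mathcal L=\{0\}$. In the second take the objects of Step 2, which have the required measurability by (2).

The first inequality in (6) holds because $\dim\mathcal L+|S\cup M|\le4s+n^2/4$. The second follows from (3): use $n\ge\Lambda^2/9$ if $k_0\le n$, and $n<k_0\le s\wedge p$ otherwise. Since $k_0\ge k/(4d^2)$ and $k\le s$, condition (3) also bounds the failure probability by $p^{-8k}$.

The relevant $\rho_i$ is therefore at least $c\kappa\sqrt{\ell k}/d=c\sqrt{C_0dk\log p}$. This contradicts (9) when $C_0$ is large. ∎

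*Proof of Theorem 3.2.* There are at most $p^{2k}$ graphs $M$ with $k$ edges. On $\mathcal E$, the probability that $S^*$ is rejected is thus at most $\sum_{k\ge1}3p^{-6k}$.

Let $S\ne S^*$ satisfy $|S|\le|S^*|$. Then $k=|S^*\setminus S|\ge1$ and $|S\setminus S^*|\le k$. There are at most $p^{4k}$ such graphs for each $k$. On $\mathcal E$, the probability that one of them has degree at most $d$ and is not rejected is at most $\sum_{k\ge1}4p^{-4k}$.

Adding $\mathbb P(\mathcal E^c)\le p^{-4}$ gives a total of at most $9p^{-4}\le p^{-2}$. ∎

### 6.2 Proof of Lemma 6.1

**The conditional law.** Let $J=\operatorname{diag}(-I_{2n},I_n)$. The density of $\mathbf Z$ is proportional to
$$\exp\big\{-\tfrac14\operatorname{tr}(\mathbf Z\bar\Omega\mathbf Z^\top)-\tfrac14\operatorname{tr}(J\mathbf Z\Delta\mathbf Z^\top)\big\}.$$
The matrix $e^K$ is orthogonal and $KJ=-JK$. Given $\mathbf W$, the density of $\xi$ is therefore proportional to
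$$\exp\big\{-\tfrac12\|\xi\|^2-V(\sqrt\tau\xi)\big\},\qquad V(\Theta)=\tfrac14\operatorname{tr}(He^{2K}J),\qquad H=\mathbf W\Delta\mathbf W^\top. \tag{10}$$

**The event $\mathcal A$.** Let $H_*=\mathbb E[\mathbf Z\Delta\mathbf Z^\top]$. By (4), $H_*=\operatorname{diag}(h_1I_{2n},h_2I_n)$ with $|h_i|\le2\varphi s$.

For a unit vector $x$, the variable $x^\top(\mathbf Z\Delta\mathbf Z^\top-H_*)x$ is a weighted sum of at most $2s$ independent centered $\chi^2_1$ variables. The weights are at most $\varphi$ in absolute value. Bernstein's inequality and a $1/4$-net of the sphere give $\|\mathbf Z\Delta\mathbf Z^\top-H_*\|_{\rm op}\le C\varphi\sqrt{n\bar s}$ with probability at least $1-2e^{-n}$.

With probability at least $1-e^{-n}$ we also have $\|\xi\|_{\rm op}\le4\sqrt n$. Since $\tau s\le1$, this implies
$$\|e^KH_*e^{-K}-H_*\|_{\rm op}\le16\varphi s\sqrt{\tau n}\le16\varphi\sqrt{ns}.$$
Put $H^0=H-H_*$ and $\mathcal A=\{\|H^0\|_{\rm op}\le C\varphi\sqrt{n\bar s}\}$. Then $\mathbb P(\mathcal A)\ge1-3e^{-n}$. On $\mathcal A$, (5) gives
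$$\tau\|H^0\|_{\rm op}\le C\varepsilon/\sqrt n,\qquad \tau\|H\|_{\rm op}\le C\varepsilon. \tag{11}$$
Set $\omega=[1+\tau(h_1-h_2)]^{-1}$, which lies in $[1/2,2]$.

**Proof of (c).** Writing $H^0$ in blocks, (1) becomes
$$\Phi_T(\Delta)=H^0_{12}+(h_1-h_2)T+\mathcal H(T),\qquad \mathcal H(T)=H^0_{11}T-TH^0_{22}. \tag{12}$$
By (11), $\sqrt\tau\|H^0_{12}\|\le\sqrt{\tau n}\|H^0\|_{\rm op}\le C\varepsilon n/\sqrt\ell\le n$. Moreover, $\Pi^\perp_{\mathcal L}T=0$ and $\sqrt\tau\|\mathcal H(T)\|\le\|\xi\|/\sqrt n$. This proves (c).

**Proof of (b).** By Duhamel's formula, the $j$th derivative of the exponential at a skew-symmetric matrix, in directions $B_1,\dots,B_j$, is an average of products
$$O_0B_{\pi(1)}O_1\cdots B_{\pi(j)}O_j, \tag{13}$$
where the $O_i$ are orthogonal and $\pi$ is a permutation. Taking $j=2$ shows that $\|\nabla^2V\|_{\rm op}\le2\|H\|_{\rm op}$ everywhere.

By (11), the negative log-density in (10) has Hessian at least $I/2$. The same holds for its restriction to any affine subspace, and hence for the law of $\Pi^\perp_{\mathcal L}\xi$ given $(\mathbf W,T)$. Lemma 6.3 gives the bound $\sqrt{2k}+2\sqrt{8k\log p}\le8\sqrt{k\log p}$.

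**Proof of (a).** Expanding $e^{2K}$ to second order gives
$$\nabla V(\Theta)=\Phi_\Theta(\Delta)+\operatorname{Rem}(\Theta).$$
The contribution of the block diagonal matrix $H_*$ to $V$ is even in $\Theta$. Its gradient therefore has no quadratic term. Taylor's formula and (13), applied separately to $H^0$ and $H_*$, give for every $\Theta$
$$\|\operatorname{Rem}(\Theta)\|\le C\|H^0\|\,\|\Theta\|_{\rm op}^2+C\|H_*\|\,\|\Theta\|_{\rm op}^3.$$
Put $u=\|\xi\|_{\rm op}/\sqrt n$, and bound each Frobenius norm by $\sqrt{3n}$ times the operator norm. Then (5) and (11) yield
$$\sqrt\tau\|\operatorname{Rem}(\Theta)\|\le C\varepsilon\sqrt\ell\,u^2+C\varepsilon^2u^3\le C\varepsilon_0\sqrt{\log p}\,(1+u^3).$$

Unconditionally, $\xi$ is standard Gaussian, so $\mathbb Eu^{3n}\le C^n$. By Jensen's and Markov's inequalities, $\mathbb E[1+u^3\mid\mathbf W,T]\le C$ outside an event of probability $e^{-n}$.

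The gradient of the log-density along $\mathcal L^\perp$ has conditional mean zero. By (10) and (12), this reads
$$\omega^{-1}m+\mu=-\tau\,\Pi_{\mathcal L}^\perp\mathcal H(m)-\sqrt\tau\,\Pi^\perp_{\mathcal L}\mathbb E[\operatorname{Rem}(\Theta)\mid\mathbf W,T].$$
Hence $\|m+\omega\mu\|\le C\varepsilon_0(\|m\|/\sqrt n+\sqrt{\log p})$. Substituting $\|m\|\le\|m+\omega\mu\|+2\|\mu\|$ and rearranging proves (a). ∎

### 6.3 Proof of Lemma 6.2

Condition (6) implies that $n$ is large and $k_0\le n^2/2$. Rescaling the variables changes neither $\Phi_T(\Delta)$ nor $\Phi_T\mathcal V(S)$, so we may assume that $\bar\Omega$ has unit diagonal. We condition on $(\Theta,\mathbf X_{A^c},\mathbf Y_{B^c})$ throughout.

**Reduction to few parameters.** Let $S'$ consist of the edges of $S\cup M$ that do not meet $A\cup B$. The subspace $\mathcal L+\Phi_T\mathcal V(S')$ is fixed by the conditioning and has dimension at most $n^2/2$. Let $\Pi$ be the projection onto its orthogonal complement.

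Every $D\in\mathcal V(S)$ has $D_{AB}=0$. It therefore suffices to bound $\|\Pi\Phi_T(E)\|$ from below, uniformly over
$$\mathcal D=\big\{E\in\mathcal V\big((S\cup M)\setminus S'\big):E_{AB}=\Delta_{AB}\big\}.$$
This is an affine space of dimension $q\le4dk_0$.

**Two independent Gaussian components.** Given $\Theta$ alone, $\mathbf W$ is Gaussian. Its precision form is
$$\operatorname{tr}\big[(I-P)\mathbf W\Omega^{(1)}\mathbf W^\top\big]+\operatorname{tr}\big[P\mathbf W\Omega^{(2)}\mathbf W^\top\big]\le\operatorname{tr}(\mathbf W\bar\Omega\mathbf W^\top),$$
where $P$ is an orthogonal projection. The conditional precision of a set of entries is the corresponding restriction of this form. On an enlarged probability space we can thus write
$$\mathbf X_A=\mathbf X^0+\zeta_1\bar\Omega_{AA}^{-1/2},\qquad \mathbf Y_B=\mathbf Y^0+\zeta_2\bar\Omega_{BB}^{-1/2},$$
where $\zeta_1$ and $\zeta_2$ are standard Gaussian matrices, independent of each other and of $(\mathbf X^0,\mathbf Y^0)$.

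Since $T$ is $2n\times n$, there is a $2n\times n$ matrix $U$ with orthonormal columns such that $U^\top T=0$. Put $g=U^\top\zeta_1$. Then $\mathbf X^\top T$ does not involve $g$, and (1) gives
$$\frac2\kappa\,\Pi\Phi_T(E)=v_E+\mathcal B_E(g),\qquad \mathcal B_E(g)=\Pi(UgN_E),\qquad N_E=\frac2\kappa\,\bar\Omega_{AA}^{-1/2}E_{A\cdot}(\mathbf Y^\top+\mathbf X^\top T).$$
Here $v_E$ and $N_E$ are affine in $E$ and independent of $g$.

The contribution of $\zeta_2$ to $N_E$ is $\Psi\zeta_2^\top$, where
$$\Psi=\frac2\kappa\,\bar\Omega_{AA}^{-1/2}\Delta_{AB}\bar\Omega_{BB}^{-1/2}$$
does not depend on $E$. The matrix $\Delta_{AB}$ is diagonal, with entries at least $\kappa$ in absolute value. The nuclear norm of $\Psi^{-1}$ is therefore at most $\frac12\|\bar\Omega_{AA}^{1/2}\|\|\bar\Omega_{BB}^{1/2}\|=k_0/2$. Consequently $\Psi\Psi^\top\succeq P_0$ for a projection $P_0$ of rank at least $k_0/2$.

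We may thus split $\Psi\zeta_2^\top$ into $P_0\zeta$ and an independent Gaussian matrix, where $\zeta$ is standard Gaussian of size $k_0\times n$. This yields
$$\mathcal B_E=\mathcal B'_E+\mathcal N,\qquad \mathcal N(g)=\Pi(UgP_0\zeta),$$
where the affine family $(\mathcal B'_E)$ is independent of $\zeta$.

**Many large singular values.** Put
$$r=\lfloor n(k_0\wedge n)/200\rfloor,\qquad \lambda=\sqrt{k_0\vee n}/12.$$
We claim that, outside an event of probability $Ce^{-cnk_0}$,
$$\sigma_{r+1}(\mathcal B_E)\ge\lambda\quad\text{for all }E\in\mathcal D. \tag{14}$$

Let $t_j$ denote the Frobenius distance to the operators of rank at most $j$. It satisfies $t_{i+j}(\mathcal C+\mathcal C')\le t_i(\mathcal C)+t_j(\mathcal C')$.

The compression of $\Pi$ to the $n^2$-dimensional space $U\mathbb R^{n\times n}$ has trace at least $n^2/2$. Hence $\mathbb E\|\mathcal N\|^2\ge k_0n^2/4$. Also, $\mathbb E\|\mathcal N\|_{\rm op}^2\le\mathbb E\|\zeta\|_{\rm op}^2\le5(k_0\vee n)$. It follows that
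$$\mathbb E\,t_{4r}(\mathcal N)^2\ge\mathbb E\|\mathcal N\|^2-4r\,\mathbb E\|\mathcal N\|^2_{\rm op}\ge k_0n^2/8.$$

For any fixed operator $\mathcal C$, we have $t_{2r}(\mathcal C+\mathcal N)+t_{2r}(\mathcal C-\mathcal N)\ge2t_{4r}(\mathcal N)$. By symmetry of $\zeta$, it follows that $\mathbb E\,t_{2r}(\mathcal C+\mathcal N)^2\ge k_0n^2/8$. The function $t_{2r}(\mathcal C+\mathcal N)$ is $\sqrt n$-Lipschitz in $\zeta$. By Lemma 6.3 its mean is at least $n\sqrt{k_0}/3$, and
$$\mathbb P\big[t_{2r}(\mathcal C+\mathcal N)\le n\sqrt{k_0}/6\big]\le e^{-nk_0/72}. \tag{15}$$

To make this uniform over the unbounded family $(\mathcal B'_E)$, condition on that family and set
$$\mathcal C_E=\mathcal B_E'\big(I+n^{-8}\mathcal B_E'^\top\mathcal B_E'\big)^{-1}.$$
These operators have norm at most $n^4$. Their entries are rational in $E$, with positive denominators and degree polynomial in $n$. By Lemma 6.4, they have a Frobenius $1$-net of size at most $n^{Cq}$. By (6) and (15), outside an event of probability $Ce^{-cnk_0}$, every point $\mathcal C$ of this net satisfies $t_{2r}(\mathcal C+\mathcal N)>n\sqrt{k_0}/6$, and $\|\zeta\|\le n^2$.

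Suppose that this event holds and that $\sigma_{r+1}(\mathcal B_E)<\lambda$ for some $E$. The rank of $\mathcal B_E$ is at most $n(k_0\wedge n)$, so $t_r(\mathcal B_E)\le n\sqrt{k_0}/12$.

We also have $\sigma_{r+1}(\mathcal B_E')\le2n^2$. Passing from $\mathcal B'_E$ to $\mathcal C_E$ changes a singular value $\sigma\le2n^2$ by at most $\sigma^3n^{-8}\le8n^{-2}$. Since $\mathcal B'_E$ has rank at most $n^2$, we obtain $t_r(\mathcal B'_E-\mathcal C_E)\le1$. The net point $\mathcal C$ nearest to $\mathcal C_E$ then satisfies
$$t_{2r}(\mathcal C+\mathcal N)\le n\sqrt{k_0}/12+2.$$
This is a contradiction, and (14) follows.

**Conclusion.** Condition on everything except $g$, and assume (14). The operator $\mathcal R_E=\mathcal B_E^\top(\mathcal B_E\mathcal B_E^\top+\lambda^2I)^{-1}$ has norm at most $1/(2\lambda)$. With $w_E=\mathcal R_Ev_E$ and $\mathcal J_E=\mathcal R_E\mathcal B_E$,
$$\|v_E+\mathcal B_E(g)\|\ge2\lambda\|w_E+\mathcal J_Eg\|.$$

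We have $0\preceq\mathcal J_E\preceq I$, and at least $r$ eigenvalues of $\mathcal J_E$ are at least $1/2$. For fixed $E$, the function $\|w_E+\mathcal J_Eg\|$ is thus $1$-Lipschitz, with second moment at least $r/4$. It exceeds $\sqrt r/4$ with probability at least $1-e^{-cr}$.

The event $\|g\|\le n^2$ has probability at least $1-e^{-nk_0/2}$. On it, the same lower bound is automatic when $\|w_E\|>2n^2$. By Lemma 6.4, the remaining pairs $(w_E,\mathcal J_E)$ have a $(2n^2)^{-1}$-net of size at most $n^{Cq}$.

A union bound and (6) now show that $\inf_E\|w_E+\mathcal J_Eg\|\ge\sqrt r/4-1\ge\sqrt r/8$, outside an event of probability $Ce^{-cr}$. Since $\lambda\sqrt r\ge cn\sqrt{k_0}$, the lemma follows. ∎

### 6.4 Proof of Theorem 4.1

It suffices to treat $\alpha=1/4$, and then take a majority vote over order $\log(1/\alpha)$ disjoint subsamples. In this proof, $n=\lfloor(n_1\wedge n_2)/10\rfloor$ and $\Theta=0$. The rows $x_i$ of $\mathbf X$ and $y_j$ of $\mathbf Y$ therefore have the original laws. We write $\|\cdot\|_2$ for the $L^2$ norm.

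**Integration by parts.** Define
$$\mathsf D_{ij}=\langle y_j,\nabla_{x_i}\rangle-\langle x_i,\nabla_{y_j}\rangle.$$
This vector field has zero divergence, and it maps the log-density of $(\mathbf X,\mathbf Y)$ to $x_i^\top\Delta y_j$. For a smooth, compactly supported function $R(\mathbf X,\mathbf Y)$ with values in $\mathbb R^{2n\times n}$, put
$$h_R=-\sum_{i,j}\mathsf D_{ij}R_{ij},\qquad f_R=h_R-\langle R,\mathbf X\Delta\mathbf Y^\top\rangle.$$
The function $h_R$ does not involve the parameters. For every polynomial $\psi$,
$$\mathbb E[f_R\psi]=\sum_{i,j}\mathbb E[R_{ij}\,\mathsf D_{ij}\psi]. \tag{16}$$

The form of $\mathsf D_{ij}$ is unchanged in the coordinates (4). There, write $y_{jl}=\nu_lz_{jl}$, so that all $x_{il}$ and $z_{jl}$ are independent standard Gaussians. With $\partial_x^*=x-\partial_x$,
$$\mathsf D_{ij}=\sum_l\Big[\nu_l\,\partial^*_{z_{jl}}\partial_{x_{il}}-\nu_l^{-1}\partial^*_{x_{il}}\partial_{z_{jl}}+(\nu_l-\nu_l^{-1})\,\partial_{x_{il}}\partial_{z_{jl}}\Big].$$
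Apply Lemma 6.5(c) to the first two sums. For the third, use Cauchy–Schwarz and $\sum_l(\nu_l-\nu_l^{-1})^2\le2\varphi s$. Summing over $i$ and $j$ gives
$$\sum_{i,j}\|\mathsf D_{ij}\psi\|_2^2\le C\varphi(s+n)\big(\|\nabla\psi\|_2^2+\|\nabla^2\psi\|_2^2\big). \tag{17}$$

**Averaging.** Assign five distinct observations from the appropriate sample to each of the $3n$ rows. Form each row as a linear combination of its five observations, with an independent coefficient vector uniform on the unit sphere of $\mathbb R^5$. For fixed coefficients, the resulting rows have the original law.

Let $\mathsf Mf$ be the average of $f(\mathbf X,\mathbf Y)$ over the coefficients. Decompose $f=\sum_uf_u$ according to the Hermite degrees $u=(u_1,\dots,u_{3n})$ in the rows. By Lemma 6.5(a),
$$\|\mathsf Mf\|_2^2=\sum_u\gamma_u\|f_u\|_2^2,\qquad \gamma_u=\prod_i\gamma(u_i).$$
Here $\gamma(t)$ is the $t$th moment of the inner product of two independent coefficient vectors. That inner product has density $\frac34(1-x^2)$ on $[-1,1]$. Thus $\gamma(t)=3/[(t+1)(t+3)]$ for even $t$, and $\gamma(t)=0$ for odd $t$. In particular, $\gamma(t)\le(1+t/3)^{-2}$, and so $\gamma_u|u|^2\le9$, where $|u|=\sum_iu_i$.

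Take $f=f_R$, and for an integer $m$ put
$$\psi=\sum_{|u|\le m}\gamma_uf_u,\qquad N_m=\mathbb E[f\psi]=\sum_{|u|\le m}\gamma_u\|f_u\|_2^2.$$
Lemma 6.5(b) gives $\|\nabla\psi\|_2^2+\|\nabla^2\psi\|_2^2\le9N_m$. By (16) and (17), $N_m^2\le C\varphi(s+n)\|R\|_2^2N_m$. Letting $m\to\infty$,
$$\|\mathsf Mf_R\|_2\le v\|R\|_2,\qquad v=C\sqrt{\varphi(s+n)}. \tag{18}$$
This bound involves no derivative of $R$.

**The test.** Let $D_e$ be the symmetric indicator matrix of $e=\{a,b\}$. Let $\rho$ be the distance from $\Phi_0(D_e)$ to $\Phi_0\mathcal V(G\setminus\{e\})$. Let $R$ be the corresponding residual, normalized to unit length, with $R=0$ if $\rho=0$. Then
$$\langle R,\mathbf X\Delta\mathbf Y^\top\rangle=\Delta_{ab}\,\rho.$$

The function $R$ is smooth on the open set where $\Phi_0$ has maximal rank on both $\mathcal V(G)$ and $\mathcal V(G\setminus\{e\})$. This set has full measure. Choose smooth cutoffs $0\le\chi_m\le1$, compactly supported in it and converging pointwise to one on it.

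Since $\rho\in L^2$, (18) and dominated convergence show that the statistics $\mathsf Mh_{\chi_mR}$ converge in $L^2$ under every law of the model. These laws are mutually absolutely continuous, so the limit $\widehat h$ can be chosen independently of the parameters. It satisfies
$$\|\widehat h-\Delta_{ab}\,\mathsf M\rho\|_2\le v.$$
Reject when $|\widehat h|>3v$. By Chebyshev's inequality, the level is at most $1/9$.

If $\kappa_e\ge\kappa$, apply Lemma 6.2 with $S=G\setminus\{e\}$, $M=\{e\}$, $T=0$ and $\mathcal L=\{0\}$. Condition (6) follows from the sample size assumption. For each fixed choice of coefficients, $|\Delta_{ab}|\rho\ge c\kappa n$ with probability at least $1-Ce^{-cn}$.

By Fubini's theorem and Markov's inequality, $|\Delta_{ab}|\mathsf M\rho\ge c\kappa n/2$ with probability at least $1-2Ce^{-cn}$. The sample size assumption gives $c\kappa n/2>6v$ and $2Ce^{-cn}\le1/9$. The power is therefore at least $7/9$. ∎

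### 6.5 Proof of Proposition 4.2

For a set $U$ of nodes, put $Q^{(i)}=[\Sigma^{(i)}_{UU}]^{-1}$, and let $\widehat Q^{(i)}$ be the inverse sample covariance on $U$. By the Schur complement formula, $Q^{(i)}\preceq\Omega^{(i)}_{UU}$. If $U$ contains all endpoints of $S^*$, the same formula gives $Q^{(2)}-Q^{(1)}=\Delta_{UU}$.

Say that a pair of precision matrices *fits on $U$* if
$$(1-\kappa/4)Q^{(i)}\preceq\widehat Q^{(i)}\preceq(1+\kappa/4)Q^{(i)},\qquad i=1,2.$$
Suppose that two pairs fit on a set containing the endpoints of both differential graphs. Then $\pm(Q'^{(i)}-Q^{(i)})\preceq\frac34\kappa Q^{(i)}$. By Cauchy–Schwarz,
$$|\Delta_{ab}-\Delta'_{ab}|\le\tfrac34\kappa\sum_{i=1}^2\sqrt{Q^{(i)}_{aa}Q^{(i)}_{bb}}\le\tfrac34\kappa\sqrt{\bar\Omega_{aa}\bar\Omega_{bb}}.$$
An edge of strength at least $\kappa$ for one pair therefore belongs to the differential graph of the other.

By Lemma 6.3 and a union bound, the true pair fits on every set of at most $4s$ nodes, with probability at least $1-p^{-2}$. Return the differential graph of any pair that fits on all these sets, satisfies A.3 and has at most $s$ changed edges. On that event, the result is $S^*$.

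For the test, let $U$ be the set of endpoints of $G$. Reject if no pair with differential graph contained in $G\setminus\{e\}$ fits on $U$. The decision is correct whenever the true pair fits on $U$, which has probability at least $1-\alpha$. ∎

### 6.6 Proof of Theorem 4.3

Put $m=s-1$, $N=n_1+n_2$ and $t=\sqrt{(\varphi-1)/2}\ge1$. For small $c$, the hypothesis implies $N\le m/8$. We use nodes $0,1,\dots,m$, and make all other coordinates independent standard Gaussians. Let $G$ consist of the loops at these $s$ nodes, and let $e$ be the loop at node $0$.

**The two hypotheses.** Let $b_1=1$ and $b_2=1+t^2$. Under the null, take $\Omega^{(i)}=\operatorname{diag}(1,b_iI_m)$. This pair satisfies A.1–A.3, with $S^*=G\setminus\{e\}$.

For a unit vector $v\in\mathbb R^m$, take as alternative
$$\Omega_v^{(i)}=\begin{pmatrix}1+\dfrac{t}{b_i+t}&-\sqrt t\,v^\top\\[2mm]-\sqrt t\,v&b_iI_m+tvv^\top\end{pmatrix}.$$
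The difference is diagonal, with $\Delta_{jj}=t^2$ for $j\ge1$ and
$$-\Delta_{00}=\frac t{1+t}\cdot\frac{t^2}{1+t+t^2}\in[1/6,1].$$
Since $\bar\Omega_{00}\le4$ and $\bar\Omega_{jj}\le5t^2$, all strengths are at least $1/24$.

In sample $i$, multiply coordinates $1,\dots,m$ by $\sqrt{b_i}$, so that the null law becomes standard Gaussian. The alternative covariance is then the identity, except on the plane spanned by coordinate $0$ and $v$. There it equals
$$\begin{pmatrix}1&a_i\\a_i&1-\gamma_i+a_i^2\end{pmatrix},\qquad a_i=\frac{\sqrt{b_it}}{b_i+t},\qquad \gamma_i=\frac t{b_i+t}.$$
We have $a_i^2\le\min(1/4,1/t)$, and the eigenvalues of this matrix are less than two.

In particular, $\Omega_v^{(1)}\succeq I/2$, so $\Omega_v^{(2)}\preceq(1+2t^2)\Omega_v^{(1)}=\varphi\Omega_v^{(1)}$. Coordinate $0$ has variance one, so $\Omega_v^{(1)}\preceq\Omega_v^{(2)}+e_0e_0^\top\preceq2\Omega_v^{(2)}$. Thus A.2 holds.

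**The second moment.** For two centered Gaussian laws with covariances $\Sigma,\Sigma'\prec2I$, the product of their likelihood ratios with respect to $\mathcal N(0,I)$ has null expectation
$$\det\big[I-(\Sigma-I)(\Sigma'-I)\big]^{-1/2}.$$
For directions $v$ and $v'$ with $\rho=\langle v,v'\rangle$, the determinant in sample $i$ is
$$(1-\gamma_i\rho)(1+\gamma_i\rho-2a_i^2\rho)\ \ge\ (1-\rho^2)(1-2a_i^2|\rho|).$$

Let $L$ be the likelihood ratio of all the data when $v$ is uniform on the sphere. Using $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ and Cauchy–Schwarz,
$$\mathbb E_0L^2\le\mathbb E\big[(1-\rho^2)^{-N/2}e^{2N|\rho|/t}\big]\le\Big(\mathbb E(1-\rho^2)^{-N}\;\mathbb Ee^{4N|\rho|/t}\Big)^{1/2}.$$
Since $1-\rho^2$ has the $\operatorname{Beta}(\frac{m-1}2,\frac12)$ law,
$$\mathbb E(1-\rho^2)^{-N}=\prod_{j=1}^N\Big(1+\frac1{m-1-2j}\Big)\le e^{2N/m}.$$
Moreover, $\sqrt m\,\rho$ is sub-Gaussian with a numerical constant. Both factors are therefore arbitrarily close to one when $N/m$ and $N/(t\sqrt m)$ are small enough.

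For small $c$ we obtain $\mathbb E_0L^2\le13/9$. The total variation distance between the null and the mixture is then at most $1/3$. ∎

### 6.7 Technical lemmas

**Lemma 6.3** ([1, 6]). *If a density $e^{-U}$ on a Euclidean space satisfies $\nabla^2U\succeq aI$ with $a>0$, then every $1$-Lipschitz function $f$ satisfies*
$$\operatorname{Var}f\le1/a,\qquad \mathbb P(f\ge\mathbb Ef+x)\le e^{-ax^2/2}\quad(x\ge0).$$
*For a standard Gaussian $n\times k$ matrix with $n\ge k$, the expected extreme singular values lie between $\sqrt n-\sqrt k$ and $\sqrt n+\sqrt k$. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $\sqrt k+x$ of $\sqrt n$.*

**Lemma 6.4.** *Let each coordinate of $f:\mathbb R^q\to\mathbb R^m$ be a ratio of polynomials of degree at most $D\ge1$, with positive denominator. For $R\ge1$, the set $f(\mathbb R^q)\cap[-R,R]^m$ contains a Euclidean $1/R$-net of itself with at most $(CDmR)^{2q}$ points.*

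*Proof.* Compare each coordinate of $f$ with the points of a grid of mesh $1/(R\sqrt m)$ covering $[-R,R]$. After clearing denominators, these comparisons are the signs of $m'\le CR^2m^{3/2}$ polynomials of degree at most $D$. Such polynomials have at most $(CDm')^q$ sign patterns on $\mathbb R^q$ [13, Theorem 6.2.1]. Choose one point of the set for each pattern that occurs in it. ∎

**Lemma 6.5** ([15, Chapter 1]). *The following hold for standard Gaussian variables, where $f_j$ denotes the Hermite component of $f$ of degree $j$.*

*(a) If two jointly Gaussian standard vectors $x,x'$ have cross-covariance $\rho I$, then $\mathbb E[f(x)f(x')]=\sum_j\rho^j\|f_j\|_2^2$. This identity tensorizes over independent pairs.*

*(b) For a polynomial $f$, $\|\nabla f\|_2^2+\|\nabla^2f\|_2^2=\sum_jj^2\|f_j\|_2^2$.*

*(c) For polynomials $g_l$, $\|\sum_l\partial_l^*g_l\|_2^2\le\sum_l\|g_l\|_2^2+\sum_{l,l'}\|\partial_{l'}g_l\|_2^2$.*

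## References

[1] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[2] Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

[3] Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* 49. arXiv:1912.02872.

[4] Charbonnier, C., Verzelen, N. and Villers, F. (2015). A global homogeneity test for high-dimensional linear regression. *Electron. J. Stat.* 9. arXiv:1308.3568.

[5] Dasarathy, G., Shah, P., Bhaskar, B. N. and Nowak, R. (2013). Sketching sparse matrices. arXiv:1303.6544.

[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

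[7] Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

[8] Jiang, B., Wang, X. and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. *J. Mach. Learn. Res.* 19. arXiv:1510.00084.

[9] Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.

[10] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

[11] Kim, B., Liu, S. and Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *J. R. Stat. Soc. Ser. B* 83.

[12] Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M. and Fukumizu, K. (2017). Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.* 45.

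[13] Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

[14] Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

[15] Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

[16] Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

[17] Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Comput.* 23.

[18] Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* 102.

[19] Yuan, H., Xi, R., Chen, C. and Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* 104. arXiv:1511.09188.

[20] Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

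[21] Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101.
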